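# A Multiplicative Lower Bound for Deterministic First-order Methods on PL-concave Saddle Point Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Saddle point problems that satisfy the Polyak-Łojasiewicz (PL) condition in the minimization variable and are concave in the maximization variable can be solved globally, although they are nonconvex. We study how many gradient evaluations this takes in unrestricted dimension. Let the objective be $\ell$-smooth, $\mu$-PL in $x$ and $\sigma$-strongly concave in $y$, where $\sigma=0$ is allowed, and let a saddle point lie within distance $D$ of the origin. Put $\kappa_x=\ell/\mu$ and $\kappa_y=\ell/\max\{\sigma,\epsilon/D\}$. For $\epsilon\le\mu D$ and $\kappa_x,\kappa_y$ above an absolute constant, we prove that every deterministic first-order method needs $\tilde\Omega(\kappa_x\min\{\sqrt{\kappa_y},\kappa_x\})$ queries to find an $\epsilon$-stationary point. An accelerated dual scheme uses $\tilde{\mathcal O}(\kappa_x\sqrt{\kappa_y})$ queries, so the bound is tight up to logarithms when also $\kappa_y\le\kappa_x^2$. The hard instance is nonlinear in $y$.

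## 1 Introduction

We study the saddle point (SP) problem
$$\min_{x\in\mathbb R^{d_x}}\max_{y\in\mathbb R^{d_y}}\Phi(x,y)\triangleq\mathcal L(x,y)-h(y),\tag{1}$$
where $\mathcal L$ is smooth, $\mathcal L(\cdot,y)$ satisfies the PL condition, $\mathcal L(x,\cdot)$ is concave, and $h$ is convex. Our aim is to determine the cost of finding a stationary point with exact gradients.

Boroun, Alizadeh and Jalilzadeh [2] studied this PL-concave class, motivated by imitation learning and distributionally robust optimization. They state a deterministic rate of $\mathcal O(\epsilon^{-2})$ under the further assumption that $\mathcal L$ is linear in $y$. Couplings that are nonlinear in $y$ also arise naturally.

**Example 1 (Penalized adversarial training).** Let $\mathcal L(x,y)=r(x,\xi+y)-\frac\gamma2\|y\|^2$, where $r$ is a smooth loss, $\xi$ is the data and $y$ is a perturbation [13]. For large $\gamma$ this function is strongly concave in $y$. It is an instance of (1) whenever the loss is PL in $x$, uniformly over the data.

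The dual function of (1) is concave, so it can be maximized in about $\sqrt{\kappa_y}$ accelerated proximal steps. Each step is a PL minimization, which costs about $\kappa_x$ gradients. These subproblems are closely related, and one may hope to share the work between them. We show that for $\kappa_y\le\kappa_x^2$ and $\epsilon\le\mu D$, deterministic methods can save at most logarithmic factors.

### 1.1 Related Works

**Strongly convex problems.** If $\mathcal L(\cdot,y)$ is strongly convex, the complexity is $\tilde\Theta(\sqrt{\kappa_x\kappa_y})$. See [10, 18] for lower bounds and [7, 16] for algorithms.

**PL condition.** Minimizing a PL function takes $\Theta(\kappa_x\log(1/\epsilon))$ queries [17]. Algorithms for SP problems under one-sided or two-sided PL conditions appear in [2, 4, 14, 15]. To our knowledge, the only lower bounds available for (1) are inherited from PL minimization and from the strongly convex case. Together they give the sum $\kappa_x+\sqrt{\kappa_x\kappa_y}$.

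**Products of lower bounds.** Li et al. [6] obtain a product bound for nonconvex-strongly-concave problems by inserting one hard chain into each link of another. Pan and Li [11] use this strategy to prove a bound of order $\kappa\epsilon^{-2}$ for nonconvex-PL problems. In [11] the opponent of the PL player is subject to no convexity requirement. In (1), concavity must hold at every $x$ and the PL inequality at every $y$, so a different construction is needed (Remark 1).

**Table 1.** Deterministic complexity, up to logarithms. The first two rows use function gap or distance criteria.

| References | Problem | Lower bound | Upper bound |
|---|---|---|---|
| [7, 10, 18] | strongly convex-concave | $\sqrt{\kappa_x\kappa_y}$ | $\sqrt{\kappa_x\kappa_y}$ |
| [17] | PL minimization | $\kappa_x$ | $\kappa_x$ |
| [2] | PL-concave, linear in $y$ | – | $\epsilon^{-2}$ |
| This paper | PL-concave, $\epsilon\le\mu D$ | $\kappa_x\min\{\sqrt{\kappa_y},\kappa_x\}$ | $\kappa_x\sqrt{\kappa_y}$ |

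### 1.2 Contributions

The following statements concern deterministic methods, $\epsilon\le\mu D$, and condition numbers above an absolute constant.

(i) We prove the lower bound $\tilde\Omega(\kappa_x\min\{\sqrt{\kappa_y},\kappa_x\})$, already for $h=0$. It raises the inherited bound from $\kappa$ to $\kappa^{3/2}$ when $\kappa_x=\kappa_y=\kappa$, and from $\kappa_x^{3/2}$ to $\kappa_x^2$ when $\kappa_y=\kappa_x^2$.

(ii) We show that standard tools give $\tilde{\mathcal O}(\kappa_x\sqrt{\kappa_y})$. In particular, the rate $\epsilon^{-2}$ of [2] improves to $\tilde{\mathcal O}(\kappa_x\sqrt{\ell D/\epsilon})$. For general concave couplings this is optimal up to logarithms when $\ell D/\kappa_x^2\le\epsilon\le\ell D/\kappa_x$.

The upper bound covers couplings linear in $y$. We do not claim the lower bound for that subclass, nor tightness when $\kappa_y>\kappa_x^2$.

## 2 Preliminaries

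**Notations.** Norms are Euclidean and $(t)_+=\max\{t,0\}$. The symbols $\mathcal O,\Omega$ hide absolute constants, and a tilde also hides powers of $\log(2\kappa_x\ell D/\epsilon)$. For $a,b>0$ let $\mathrm{kl}(a|b)=a\ln(a/b)-a+b$. We use the elementary inequalities
$$\mathrm{kl}(a|b)\ge(\sqrt a-\sqrt b)^2,\qquad ta\le\mathrm{kl}(a|b)+(e^t-1)b\quad(t\in\mathbb R).\tag{2}$$

**Definition 1.** The function $\mathcal L$ is $\mu$-PL in $x$ if $\frac12\|\nabla_x\mathcal L(x,y)\|^2\ge\mu(\mathcal L(x,y)-\inf_{x'}\mathcal L(x',y))$ for all $x$ and all $y\in\operatorname{dom}h$.

**Assumption 1.** (i) $h$ is proper, closed and convex. (ii) $\mathcal L$ is $\mu$-PL in $x$ and $\sigma$-strongly concave in $y$, with $\mu>0$ and $\sigma\ge0$. (iii) Problem (1) has a saddle point with $\|(x^*,y^*)\|\le D$.

**Assumption 2.** $\nabla\mathcal L$ is $\ell$-Lipschitz in $(x,y)$.

As in [2], a point is *$\epsilon$-stationary* if $\|\nabla_x\mathcal L(x,y)\|\le\epsilon$ and $\operatorname{dist}(\nabla_y\mathcal L(x,y),\partial h(y))\le\epsilon$. A query returns $\mathcal L(x,y)$ and $\nabla\mathcal L(x,y)$. A *deterministic method* knows $h$, the dimensions and the constants. Its queries and its output are arbitrary functions of the earlier answers.

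## 3 A PL-concave Hard Instance

Let $K\ge64$ and $m\le K$ be powers of two. Eventually $K\approx\kappa_x$ and $m\approx\min\{\sqrt{\kappa_y},K\}$. Set
$$N=mK,\qquad L=\log_2K+5,\qquad\alpha=\frac1{2000L^2},\qquad\mathcal T=\{1,2,4,\dots,m\}.$$
Sums over $T$ run over $\mathcal T$, which has at most $L$ elements. Split the nodes $1,\dots,N$ into blocks $I_j=\{(j-1)K+1,\dots,jK\}$, $1\le j\le m$, and let $j(i)$ be the block of node $i$.

**Dual variable.** It is a decreasing height profile in
$$Y=\{y\in\mathbb R^{N+1}:m\ge y_0\ge y_1\ge\dots\ge y_N\ge0\}.$$
Write $u_j=y_{(j-1)K}$, $\Delta_i=y_{i-1}-y_i$ and $\eta_i=(\Delta_i-\frac1{8K})_+$. For $i\in I_j$ put
$$\omega_{iT}=\min\{y_{i-1},T\}-\min\{y_i,T\}\quad(i<jK),\qquad\omega_{jK,T}=\min\{y_{jK-1},T\}.$$

**Primal variable.** It is $x=(p,v,a)\ge0$, with coordinates $p_1,\dots,p_N$, $a_1,\dots,a_m$, and $v_i$ for each node $i$ not divisible by $K$. The symbol $v_{jK}$ is another name for $p_{jK}$. Put
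$$S_i=\sum_{i'=i}^Np_{i'}^2,\qquad s_i=\sum_{i'=i}^{j(i)K}p_{i'}^2,\qquad b_j=a_j/K.$$

**Auxiliary variable.** For a probability vector $\pi$ on $\{0,\dots,m\}$ define
$$F_j=\sum_{k\ge j}\pi_k,\qquad\beta_{jT}=\sum_{k=0}^m\frac{\pi_k}{T+|j-k|}\quad(0\le j\le2m).$$
Let $\mathcal Z$ be the compact convex set of pairs $z=(\pi,A)$ with $0\le A_{jT}\le\beta_{jT}$ for $1\le j\le m$ and $T\in\mathcal T$.

We use three scalar functions of nonnegative arguments. Let $H(t)=t^2$ for $t\le1$ and $H(t)=2t-1$ for $t\ge1$, and let
$$\Psi(t,r,w)=(r\min\{t,1\}-w)_+^2-r^2H(t),\qquad\Gamma_T(\beta,s)=\min\{\sqrt{\beta s},\,Ks/T\}.$$
The *main term* is
$$\begin{aligned}M&=\sum_{k=0}^m\pi_k\Big(y_{kK}+\frac k2\Big)+\sum_{i=1}^N\Delta_i(F_{j(i)}-S_i)_+\\&=y_0+\frac12\sum_{j=1}^mF_j-\sum_{i=1}^N\Delta_i\min\{F_{j(i)},S_i\}.\end{aligned}\tag{3}$$
Each block carries *sensors*, *dipoles*, *amplifiers* and a *chain*:
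$$\begin{aligned}
\mathrm{Sen}_j&=\Psi\big(4u_j,3\sqrt{\beta_{j1}},a_j\big)+\sum_T\Big[T\,\Psi\Big(\tfrac{4y_{jK}}T,2\sqrt{\beta_{jT}},p_{jK}\Big)+K\sum_{i\in I_j}\Psi\Big(\tfrac{4y_i}T,\tfrac{\sqrt{T\beta_{jT}}}K,p_i\Big)\Big],\\
\mathrm{Dip}_j&=K\sum_{i\in I_j}\big[(\eta_i/K-p_i)_+^2-(\eta_i/K)^2\big],\\
\mathrm{Amp}_{jT}&=A_{jT}(T/2-u_j)+\sum_{i\in I_j}\omega_{iT}\big(A_{jT}-\Gamma_T(\beta_{jT},s_i)\big)_+,\\
\mathrm{Ch}_j&=K\sum_{i\in I_j}\max\big\{0,\ b_j(b_j-v_i),\ b_j^2-8(v_{i-1}-b_j/2)_+^2\big\}\\&\qquad+\max\big\{0,\ a_j(a_j-p_{jK}),\ a_j^2-Kp_{jK}^2\big\}.
\end{aligned}$$
For the first node of $I_j$, the third entry of its maximum is omitted. With $\mathrm{Ent}=16\sum_TT\sum_{j=0}^{2m}\beta_{jT}\ln\beta_{jT}$, define
$$E(z,x,y)=M+\alpha\,\mathrm{Ent}+\alpha\sum_{j=1}^m\Big(\mathrm{Sen}_j+\mathrm{Dip}_j+\mathrm{Ch}_j+\sum_T\mathrm{Amp}_{jT}\Big)$$
and $G(x,y)=\min_{z\in\mathcal Z}E(z,x,y)$. Finally, we remove the constraints and the kinks with the saddle envelope of Attouch and Wets [1, 5]:
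$$f(\bar x,\bar y)=\min_{x\ge0}\max_{y\in Y}\Big\{G(x,y)+8\|\sqrt Kx-\bar x\|^2-8\|y/\sqrt K-\bar y\|^2\Big\}.\tag{4}$$
The hard instance is a rotation of $f$, minus a small multiple of $\|y\|^2$.

**Remark 1 (Informal picture).** The primal player places a unit mass at the end of some block $k$ and pays $y_{kK}+k/2$. As with the classical hard function of [9], the dual player must therefore raise even the last coordinate. Mass can pass node $i$ only if $S_i$ is large enough, and this hides the later coordinates.

The chain opens a block in $K$ sequential steps. It is a gated chain in the style of [3, 17], with a variable scale as in [11]. Its gradient has constant size, whereas a drop of height $T$ in $y$ can create a primal gap of order $T$. Chains alone would thus violate the PL inequality.

The other terms repair this without revealing distant coordinates. Dipoles detect steep drops, sensors detect gentle ones, and amplifiers turn either signal into a gradient of order $T\sqrt{\beta_{jT}}$. The weights $\beta_{jT}$ follow the mass and have a small sum, so these repairs barely change the dual function.

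## 4 Complexity Analysis

Recall that $\kappa_x=\ell/\mu$ and $\kappa_y=\ell/\max\{\sigma,\epsilon/D\}$. The proofs are in the appendix.

**Theorem 1.** There are absolute constants $c,C>0$ with the following property. Suppose $\kappa_x,\kappa_y\ge C$ and $0<\epsilon\le\mu D$. For every deterministic method there is a problem (1) with $h=0$, satisfying Assumptions 1 and 2, on which the method needs at least
$$\frac{c\,\kappa_x\min\{\sqrt{\kappa_y},\kappa_x\}}{\log^{21}\kappa_x}$$
queries to output an $\epsilon$-stationary point.

For the upper bound we apply the accelerated proximal point method to the dual variable, as in [7, 8, 16]. Related reductions under the PL condition appear in [4, 15], and we claim no novelty for the technique. Define
$$\varphi_w(x)=\max_y\Big\{\Phi(x,y)-\frac\epsilon{8D}\|y\|^2-\frac\ell2\|y-w\|^2\Big\},$$
and let $y_w(x)$ be the maximizer.

> **Algorithm 1** (Accelerated dual scheme)
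> 1. Set $w_0=\tilde w_0=0$ and $\gamma=1/(8\kappa_y)$.
> 2. For $k=0,1,\dots$:
>    - Run gradient descent on $\varphi_{\tilde w_k}$ from $0$ with step $1/(2\ell)$, approximating each $y_{\tilde w_k}(x)$ by proximal gradient ascent. Let $w_{k+1}$ be the last such approximation.
>    - Set $\tilde w_{k+1}=w_{k+1}+\frac{1-\sqrt\gamma}{1+\sqrt\gamma}(w_{k+1}-w_k)$.
> 3. Repeat the inner loop once at the final $w_k$, and return its last pair $(x,y)$.

**Theorem 2.** Suppose Assumptions 1 and 2 hold, $\mu\le\ell$ and $0<\epsilon\le\ell D$. With suitable loop lengths, Algorithm 1 returns an $\epsilon$-stationary point using $\mathcal O(\kappa_x\sqrt{\kappa_y}\log^3(2\kappa_x\ell D/\epsilon))$ queries and proximal steps on $h$.

**Corollary 1.** If $\kappa_x\ge C$, $C\le\kappa_y\le\kappa_x^2$ and $\epsilon\le\mu D$, the deterministic complexity of (1) under Assumptions 1 and 2 is $\tilde\Theta(\kappa_x\sqrt{\kappa_y})$. In particular, for $\kappa_x\ge C$ it is

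- $\tilde\Theta(\kappa_x\sqrt{\ell D/\epsilon})$ if $\sigma=0$ and $\ell D/\kappa_x^2\le\epsilon\le\ell D/\kappa_x$;
- $\tilde\Theta(\kappa_x^{3/2})$ if $\sigma=\mu$ and $\epsilon\le\mu D$.

## 5 Concluding Remarks

In the range of Corollary 1, the cost of PL minimization and the cost of accelerated dual ascent multiply. Replacing strong convexity by the PL condition then loses a full factor $\sqrt{\kappa_x}$, up to logarithms, even against a strongly concave opponent.

Three cases are not settled here: (i) the range $\kappa_y>\kappa_x^2$; (ii) couplings that are linear in $y$; (iii) arbitrary randomized methods. We have not tried to optimize the logarithmic factors.

## APPENDIX

We begin with elementary facts. The weight $\beta_{jT}$ is strictly decreasing in $T$, and
$$\frac1{3m}\le\beta_{jT}\le\frac1T,\qquad\beta_{j1}\ge\pi_j\ \ (j\le m),\qquad\sum_{j=0}^{2m}\beta_{jT}\le2L.\tag{5}$$
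In particular, $|\ln\beta_{jT}|$ and $|1+\ln\beta_{jT}|$ are at most $L$.

**Lemma 1.** The function $\Psi$ is concave in $t$. It is nonincreasing in $r^2$, with slope at least $-2t$. Moreover, $\Psi(t,r,0)\le0=\Psi(0,r,w)$.

*Proof.* The derivative in $t$ is $-2r\min\{rt,w\}\ge-2r^2$ for $t<1$, and $-2r^2$ for $t>1$. The derivative of the square in $r^2$ lies in $[0,\min\{t,1\}^2]$. The remaining claims follow from $\min\{t,1\}^2\le H(t)\le2t$. ∎

Consequently $\mathrm{Sen}_j$ is nonincreasing in each $\beta_{jT}$, with slope at least $-(72+32+8)u_j=-112u_j$.

**Definition 2.** Write $E=E_0(z,y)+\Pi(z,x,y)$, using the first form of (3). Here $\Pi\ge0$ collects the chains and all positive parts and squared positive parts that involve $x$, with their coefficients. Let $d(y)=\min_{z\in\mathcal Z}E_0(z,y)$.

Note that $E_0-\alpha\,\mathrm{Ent}$ is affine in $z$. Each sensor contributes to $\Pi/\alpha$ a square $\nu(c\sqrt{\beta_{jT}}-w)_+^2$, where $w$ is a coordinate of $x$, $\nu\ge1$, and $c\ge0$ depends only on $y$. For fixed $(j,T)$, these squares satisfy
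$$\textstyle\sum\nu c^2\le9+4T+T\le14T.\tag{6}$$

Let $x^\circ$ have $a_j=p_{jK}=3$, and $p_i=m/K$, $v_i=3/K$ at the other nodes. By (5), every term of $\Pi$ vanishes at $x^\circ$. Hence, for all $y\in Y$,
$$\min_{x\ge0}G(x,y)=G(x^\circ,y)=d(y),\qquad K\|x^\circ\|^2\le m^3+19Km,\qquad\|y\|^2/K\le2m^3.\tag{7}$$

**Lemma 2.** (a) $G$ is concave in $y$. (b) $G+2K\|x\|^2$ is convex in $x$. (c) $d(m\mathbf 1)\ge3m/4$, while $d(y)\le m/2$ if $y_N=0$.

*Proof.* (a) It suffices to treat each term of $E$. The main term is affine in $y$, and the sensors are covered by Lemma 1. A dipole is a concave nonincreasing function of the convex function $\eta_i$. For an amplifier, $B_i=(A_{jT}-\Gamma_T(\beta_{jT},s_i))_+$ is nondecreasing in $i\in I_j$. Summation by parts gives
$$\sum_{i\in I_j}\omega_{iT}B_i=B_{(j-1)K+1}\min\{u_j,T\}+\sum_{i\in I_j,\,i<jK}(B_{i+1}-B_i)\min\{y_i,T\},\tag{8}$$
which is concave in $y$.

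(b) Interpolate linearly between $(z^0,x^0)$ and $(z^1,x^1)$ with parameter $\theta$, and put $\rho=\theta(1-\theta)\|x^1-x^0\|^2$. We show that $E$ exceeds the interpolated values by at most $2K\rho$. Minimizing over $z$ then proves the claim.

Each $S_i$ falls short of its interpolated value by at most $\rho$. Since $M$ is convex in $(\pi,S)$ and $\sum_i\Delta_i\le K$, its excess is at most $K\rho$. Each amplifier is convex in $(A,\beta,s)$, the function $\Gamma_T$ is $(K/T)$-Lipschitz in $s$, and $\sum_{i\in I_j}\omega_{iT}\le T$. Arguing block by block, the amplifiers have total excess at most $LK\rho$.

The dipoles are convex. Each entry in the $i$-th maximum of a chain becomes convex after adding $10(b_j^2+v_{i-1}^2+v_i^2)$, where $v_{i-1}$ is omitted at the first node. The last maximum becomes convex after adding $K(a_j^2+p_{jK}^2)$. So the chains have excess at most $21K\rho$.

For the sensors fix $(j,T)$, and put $r=(1-\theta)\sqrt{\beta^0}+\theta\sqrt{\beta^1}$. Then
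$$\tau\triangleq\beta^\theta-r^2=\theta(1-\theta)\big(\sqrt{\beta^1}-\sqrt{\beta^0}\big)^2.$$
For $w\ge0$ we have $(c\sqrt{\beta^\theta}-w)_+^2\le(cr-w)_+^2+c^2\tau$, and $(cr-w)_+^2$ is convex in $(r,w)$. By (6), the sensors have excess at most $14T\tau$. The corresponding term of $\mathrm{Ent}$ lies below its interpolated value by
$$16T\big[(1-\theta)\,\mathrm{kl}(\beta^0|\beta^\theta)+\theta\,\mathrm{kl}(\beta^1|\beta^\theta)\big]\ge16T\tau,$$
by (2). The total excess is therefore at most $(1+\alpha L+21\alpha)K\rho\le2K\rho$.

(c) At $y=m\mathbf 1$, the main part of $E_0$ is at least $m$ and the dipoles vanish. By (5), $\mathrm{Ent}\ge-64mL^2$, and the sensors and amplifiers contribute at least $-113m\sum_{j,T}\beta_{jT}\ge-226mL^2$. Since $290\alpha L^2<1/4$, the first claim follows. If $y_N=0$, take $\pi_m=1$ and $A=0$. The main part is then $m/2$, and all other terms of $E_0$ are nonpositive. ∎

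The next lemma says that the mass cannot lie far beyond a low node.

**Lemma 3.** Let $z$ minimize $E(\cdot,x,y)$ over $\mathcal Z$. If $\pi_k>0$ and $1\le j\le k$, then $u_j\ge(k-j+1)/4$.

*Proof.* Put $n=k-j+1$ and move a small mass $\tau$ from $k$ to $j-1$. By the second form of (3), $M$ changes by at most $(u_j-n/2)\tau$. The kernel $1/(T+|\cdot|)$ has total variation $2/T$, so the weights at level $T$ change by at most $2n\tau/T$ in $\ell_1$ norm. Thus $\mathrm{Ent}$ increases by at most $32L^2n\tau$.

If $\beta_{j'T}$ does not decrease, keep $A_{j'T}$. Its sensors and amplifier then do not increase. If $\beta_{j'T}$ is multiplied by $t<1$, multiply $A_{j'T}$ by $t$ as well. Since $\Gamma_T(t\beta,s)\ge t\,\Gamma_T(\beta,s)$, the new amplifier is at most $t$ times the old one, which is at least $-u_{j'}\beta_{j'T}$. Together with the sensors, the increase is at most $113u_{j'}$ times the decrease of $\beta_{j'T}$.

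A weight can decrease only for $j'\ge j$, where $u_{j'}\le u_j$. The total decrease at each level is at most $2L\tau$. Optimality of $z$ gives
$$0\le u_j-n/2+\alpha L^2(32n+226u_j),$$
which implies $u_j\ge n/4$. ∎

We now turn to the PL inequality. Fix $(\bar x,\bar y)$. By Lemma 2, the problem in (4) has a unique saddle point $(x,y)$. Let $z$ attain $G(x,y)$, and put $\xi=16\sqrt K(\bar x-\sqrt Kx)$.

The pair $(z,x)$ minimizes $E(\cdot,\cdot,y)$ plus the proximal term. Near this pair, $E$ is a sum of $C^1$ functions and finite maxima of $C^1$ functions. (Near $s=0$ we have $\Gamma_T=Ks/T$, because $\beta>0$.) By the first-order optimality condition, we can replace each maximum by a convex combination of its active entries so that the resulting function $\tilde E=E_0+\tilde\Pi$ satisfies
$$\langle\nabla_z\tilde E,z'-z\rangle\ge0\quad(z'\in\mathcal Z),\qquad-\nabla_x\tilde E\le-\xi\quad\text{coordinatewise}.\tag{9}$$

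The *force* of a term is its negative gradient in $x$ after this replacement. Every term exerts a nonnegative force on every coordinate of $(p,v)$. Let $g_j$ be $1/\alpha$ times the norm of $\xi$ on the coordinates $a_j$ and $p_i,v_i$ with $i\in I_j$. Then
$$\textstyle\sum_jg_j^2=\|\xi\|^2/\alpha^2.$$
By (9), any collection of sensor, dipole, amplifier and chain terms of block $j$ exerts on $(p,v)$ a force of norm at most $g_j$.

**Lemma 4.** For every block $j$:

(a) $\mathrm{Ch}_j$ and the squared positive parts in $\mathrm{Sen}_j$ and $\mathrm{Dip}_j$ that involve $x$ sum to at most $19g_j^2$.

(b) If $u_j\ge1/4$, then $p_{jK}^2\ge4\beta_{j1}$ or $g_j^2\ge\beta_{j1}/16$.

(c) If $i\in I_j$, $y_{i-1}\ge2T$ and $s_i<\beta_{jT}$, then $g_j\ge T\sqrt{\beta_{jT}}/(32L)$.

*Proof.* Write $a,b,g$ for $a_j,b_j,g_j$, and let $\partial$ be the derivative of the chain in $a$. We first show that $\mathrm{Ch}_j\le2g^2$ and $\partial\le7g$.

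If $a=0$, then $\mathrm{Ch}_j=0$ and $\partial\le0$. Let $a>0$. We always have $\mathrm{Ch}_j\le2a^2$. A third entry in the sum can be active only if $8(v_{i-1}-b/2)_+^2\le b^2$. Hence each of the $K$ summands contributes at most $5b$ to $\partial$. The last maximum contributes at most $2a$, so $\partial\le7a$. There are three cases.

- Some $v_i<b$, $i\in I_j$. At the first such $i$, only the entry $b(b-v_i)$ is active. Its force is $Kb=a$, so $g\ge a$.
- All $v_i\ge b$, but $p_{jK}<a$. The last maximum is positive, and its nonzero entries have forces $a$ and $2Kp_{jK}\ge2a$. Again $g\ge a$.
- All $v_i\ge b$ and $p_{jK}\ge a$. Then $\mathrm{Ch}_j=0$. The only nonconstant entries that can be active are the second ones, with $v_i=b$ or $p_{jK}=a$. Each summand contributes $1/K$ times its force to $\partial$, and the last maximum contributes its force. So $\partial\le2g$.

Both bounds follow in every case.

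(a) Let $e^2$ be the square in the sensor acting on $a$. By (9), $2e\le g+\partial\le8g$. Every other square $\nu e'^2$ exerts the force $2\nu e'$ on a coordinate of $p$, with $\nu\ge1$. These squares therefore sum to at most $g^2/4$. The total is at most $(2+16+\frac14)g^2$.

(b) If $a<2\sqrt{\beta_{j1}}$, then $4g\ge e>\sqrt{\beta_{j1}}$. If $a\ge2\sqrt{\beta_{j1}}>p_{jK}$, one of the first two cases applies, and $g\ge a$.

(c) Write $\beta=\beta_{jT}$. If $y_{jK}\ge T/4$, the sensor with coefficient $T$ exerts the force $2T(2\sqrt\beta-p_{jK})\ge2T\sqrt\beta$, and we are done.

Otherwise let $i_1$ and $i_2$ be the first nodes with heights below $T/2$ and $T/4$, respectively. Then $i\le i_1\le i_2\le jK$. Put $t=i_2-i_1+1$. The $\eta_{i'}$ with $i_1\le i'\le i_2$ sum to at least $T/4-1/8\ge T/8$. The dipoles on these nodes, and the level-$T$ sensors on the nodes $i_1,\dots,i_2-1$, give respectively
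$$\frac g2\ge\frac T{8\sqrt t}-K\sqrt{s_{i_1}},\qquad\frac g2\ge\sqrt{(t-1)T\beta}-K\sqrt{s_{i_1}}.$$
Use the first bound if $t\le1/\beta$. If $t>1/\beta\ge T$, then $t-1\ge T$ and we use the second. In both cases $g/2\ge T\sqrt\beta/8-K\sqrt{s_{i_1}}$. So either $g\ge T\sqrt\beta/8$, and we are done, or
$$\frac{T\sqrt\beta}{16K}\le\sqrt{s_{i'}}<\sqrt\beta\qquad(i\le i'\le i_1).\tag{10}$$

Assume (10). Since $u_j\ge2T$, the amplifier is strictly decreasing in $A_{jT}$, so $A_{jT}=\beta$. Its positive parts at the nodes in (10) are then strictly positive. Node $i'$ exerts a force parallel to $(p_{i'},\dots,p_{jK})$, of norm at least
$$\omega_{i'T}\min\{\sqrt\beta,\,2K\sqrt{s_{i'}}/T\}\ge\omega_{i'T}\sqrt\beta/8.$$

The weights $\omega_{i'T}$ of these nodes sum to at least $T/2$. By (10), the values $\sqrt{s_{i'}}$ fall into at most $L$ dyadic classes, and one class has weight at least $T/(2L)$. If $i''$ is its first node, the unit direction of any node $i'$ in the class has inner product $\sqrt{s_{i'}/s_{i''}}\ge1/2$ with that of $i''$. Hence $g\ge\frac T{2L}\cdot\frac{\sqrt\beta}8\cdot\frac12$. ∎

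The following estimate is the core of the proof.

**Lemma 5.** $G(x,y)-d(y)=\mathcal O(L^{10})\|\xi\|^2$.

*Proof.* Let $z^*$ minimize $E_0(\cdot,y)=E(\cdot,x^\circ,y)$, and mark its quantities with a star. Lemma 3 applies to both $z$ and $z^*$. Put
$$\mathcal B=\sum_TT\sum_{j=0}^{2m}\mathrm{kl}(\beta^*_{jT}|\beta_{jT}).$$
The Bregman divergence of $E_0$ between $z^*$ and $z$ is $16\alpha\mathcal B$. By (9),
$$G(x,y)-d(y)\le\tilde\Pi+\langle\nabla_z\tilde\Pi,z^*-z\rangle-16\alpha\mathcal B.\tag{11}$$
The *contribution* of a term of $\tilde\Pi$ is its value plus its share of the inner product. We bound these contributions in turn.

*Step 1: chains, dipoles and sensors.* Chains and dipoles do not depend on $z$. Fix $(j,T)$, write its sensor squares as $\nu e^2$, and let $\vartheta=\sum\nu ce/\sqrt\beta$ be their derivative in $\beta=\beta_{jT}$. By (6) and Cauchy–Schwarz, $0\le\vartheta\le14T$ and $\beta\vartheta^2\le14T\sum\nu e^2$. Apply (2) with $t=\vartheta/(14T)$, and use $\exp(t)-1-t\le t^2$ on $[0,1]$. This gives
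$$\vartheta(\beta^*-\beta)\le14T\,\mathrm{kl}(\beta^*|\beta)+\textstyle\sum\nu e^2.$$
By Lemma 4(a), these three kinds of terms contribute at most $14\alpha\mathcal B+\mathcal O(L^2)\|\xi\|^2$.

*Step 2: amplifiers.* Fix $(j,T)$ and write $\beta=\beta_{jT}$. Let $\lambda_i\in[0,\omega_{iT}]$ be the total weight placed on the entries $A-\sqrt{\beta s_i}$ and $A-Ks_i/T$, and let $\delta=\sum_i\lambda_i$. The linearization of either entry in $z$, evaluated at $z^*$, is at most $A^*_{jT}$. So the contribution is at most $\alpha\delta A^*_{jT}$. Since $A^*_{jT}=0$ when $u_j<1/4$, we may assume $u_j\ge1/4$ and $\delta>0$.

At the first node $i$ with $\lambda_i>0$ we have $\Gamma_T(\beta,s_i)\le\beta$, and hence $s_i\le\beta$. Also $\delta\le\min\{y_{i-1},T\}$.

- If $\delta<2$, then $p_{jK}^2\le\beta\le\beta_{j1}$, and Lemma 4(b) gives $\delta\beta\le32g_j^2$.
- If $\delta\ge2$, choose $T'\in\mathcal T$ with $2T'\le\delta<4T'$. Then $T'<T$, so $s_i\le\beta<\beta_{jT'}$. Lemma 4(c) at level $T'$ gives $\delta\beta=\mathcal O(L^2)g_j^2$.

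By (2) with $t=\delta/T\le1$, we have $\delta A^*_{jT}\le\delta\beta^*\le T\,\mathrm{kl}(\beta^*|\beta)+2\delta\beta$. The amplifiers therefore contribute at most $\alpha\mathcal B+\mathcal O(L^5)\|\xi\|^2$.

*Step 3: the main term.* Now let $\lambda_i\in[0,\Delta_i]$ be the weight placed on $F_{j(i)}-S_i$, and put $\delta_i=\sum_{i'\le i}\lambda_{i'}$. We may assume $\delta_N>0$. The force on $p_i$ is $2\delta_ip_i$, and the contribution is at most
$$\sum_i\lambda_iF^*_{j(i)}=\sum_{k\ge1}\pi_k^*\delta_{kK}.$$

Let $i_0$ be the first node with $\delta_i>0$. For each $T$ with $3T\le\delta_N$, let $i_T$ be the first node with $\delta_i\ge T$. If $\delta_i\ge3$, the largest $T$ with $3T\le\delta_i$ satisfies $\delta_i<6T$ and $i\ge i_T$. The contribution is thus at most
$$3F^*_{j(i_0)}+6\sum_{T:\,3T\le\delta_N}TF^*_{j(i_T)}.\tag{12}$$

Attach to $i_T$ the level $T$ and the interval $J=\{j\ge j(i_T):u_j\ge2T\}$. Attach to $i_0$ the level $T=1$ and the interval $J=\{j\ge j(i_0):u_j\ge1/4\}$. We claim that in both cases
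$$T^2\sum_{j\in J}\beta_{jT}=\mathcal O(L^6)\|\xi\|^2.\tag{13}$$

For $i_T$, note that $y_{i_T-1}\ge\delta_N-\delta_{i_T-1}\ge2T$, so $j(i_T)\in J$. Apply Lemma 4(c) at $i_T$ and at the first node of each later block in $J$. This gives
$$T^2\sum_{j\in J}\beta_{jT}\le T^2S_{i_T}+(32L)^2\sum_jg_j^2.$$
The forces $2\delta_ip_i$ give $4T^2S_{i_T}\le\|\xi\|^2$, and (13) follows.

For $i_0$, the entry $F_{j(i_0)}-S_{i_0}$ is active. With Lemma 3 and (5), this yields $S_{i_0}\le F_{j(i_0)}\le\sum_J\beta_{j1}$. Lemma 4(b) gives $4\sum_J\beta_{j1}\le S_{i_0}+64\sum_jg_j^2$, and (13) follows again.

It remains to compare $\pi^*$ with $\pi$. If $J$ is empty, which can happen only for $i_0$, Lemma 3 shows that the corresponding term of (12) is zero. Otherwise write $J=[j_-,j_+]$. Let $Q$ be a power of two in $[18L/\alpha,\,36L/\alpha]$. We claim that
$$TF^*_{j_-}\le\frac{2\mathcal B}Q+28\,QT^2\sum_{j\in J}\beta_{jT}.\tag{14}$$

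Put $T'=QT$. If $T'>m$, then (14) follows from $F^*_{j_-}\le1\le3T'\beta_{j_-T}$. Otherwise $T'\in\mathcal T$. By Lemma 3, $\pi^*$ has no mass beyond $j_++8T$. Let $J'=[j_-,\min\{j_++2T',2m\}]$. For every $k\ge j_-$ with $\pi^*_k>0$, the interval $[k,k+T'-1]$ lies in $J'$. Hence, using (2) with $t=1$,
$$F^*_{j_-}\le2\sum_{j\in J'}\beta^*_{jT'}\le\frac{2\mathcal B}{T'}+4\sum_{j\in J'}\beta_{jT'}.$$
For $j_+<j\le j_++2T'$ we have $\beta_{jT'}\le3\beta_{j_+T'}$. Since $\beta_{jT'}\le\beta_{jT}$, the last sum is at most $7T'\sum_J\beta_{jT}$. This proves (14).

By (12)–(14), the main term contributes at most $\alpha\mathcal B+\mathcal O(L\cdot L^3\cdot L^6)\|\xi\|^2$. The multiples of $\mathcal B$ from the three steps add up to $16\alpha\mathcal B$, and so they cancel in (11). ∎

**Lemma 6.** The function $f$ is $38$-smooth and concave in $\bar y$, with
$$\nabla_{\bar x}f=16(\bar x-\sqrt Kx),\qquad\nabla_{\bar y}f=16(y/\sqrt K-\bar y).$$
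The point $\sqrt Kx^\circ$ minimizes $f(\cdot,\bar y)$ for every $\bar y$. With $\kappa_0=C_1KL^{10}$ for an absolute constant $C_1\ge1$, both $f(\bar x,\bar y)-\min f(\cdot,\bar y)$ and $G(x,y)-d(y)$ are at most $\kappa_0\|\nabla_{\bar x}f\|^2$.

*Proof.* In the variables $(\sqrt Kx,y/\sqrt K)$, the function in braces in (4) is $12$-strongly convex and $16$-strongly concave. By strong monotonicity, its saddle point is $\frac43$-Lipschitz in $(\bar x,\bar y)$. Danskin's formula gives the gradient, whose Lipschitz constant is at most $16(1+\frac43)<38$. Concavity in $\bar y$ is preserved by the maximization over $y$ and then by the minimization over $x$.

By (7), $f(\cdot,\bar y)\ge\max_{y'\in Y}\{d(y')-8\|y'/\sqrt K-\bar y\|^2\}$, with equality at $\sqrt Kx^\circ$. Taking $y'=y$ yields
$$f(\bar x,\bar y)-\min f(\cdot,\bar y)\le G(x,y)-d(y)+\|\nabla_{\bar x}f\|^2/32.$$
Now apply Lemma 5 with $\xi=\sqrt K\,\nabla_{\bar x}f$. ∎

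Next we bound what one query reveals. Give $y_i,p_i,v_i$ the *depth* $i$, and give $a_j$ the depth $(j-1)K$.

**Lemma 7.** Let $q_0\ge0$. If $(\bar x,\bar y)$ vanishes at depths greater than $q_0$, then $(x,y)$ and $\nabla f(\bar x,\bar y)$ vanish at depths greater than $q_0+4L$.

*Proof.* Assume $q_0+4L<N$, since otherwise there is nothing to prove. Let $q_0<q<N$ with $K\nmid q$, and put $j=j(q)$. Resetting $v_q$ to zero lowers the proximal term by $8Kv_q^2$ and raises $E$ by at most $2\alpha Kb_j^2$. Hence $v_q\le b_j/2$.

Let $x',y'$ be obtained by setting the coordinates of depth greater than $q$ to zero, and put $\rho=\|x-x'\|^2$. Both truncations are feasible. The saddle point inequalities give
$$8K\rho+\frac8K\|y-y'\|^2\le G(x',y)-G(x,y')\le E(z',x',y)-E(z',x,y'),\tag{15}$$
where $z'$ attains $G(x,y')$. We bound the right-hand side term by term.

- *Main term.* Truncating $x$ raises $M$ by at most $m\rho$. In the second form of (3), the coefficients of $y_{q+1},\dots,y_N$ are nonnegative and sum to at most $S_{q+1}\le\rho$. So truncating $y$ lowers $M$ by at most $m\rho$.
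- *Amplifiers.* Earlier blocks are unaffected. In later blocks $y'$ vanishes, so $z'$ has $A=0$ there and the amplifiers are zero. In block $j$, truncating $x$ costs at most $K\rho$ per level. By (8), truncating $y$ gains at most $T\,\Gamma_T(\beta,s_{q+1})\le K\rho$ per level.
- *Sensors.* Each involves one primal and one dual coordinate of the same depth. By Lemma 1, the difference is nonpositive.
- *Chains.* Earlier chains are unaffected, and later chains vanish at $x'$. The summand $q+1$ equals $Kb_j^2$ at both $x$ and $x'$, because $v_q\le b_j/2$. A later summand $i$ of block $j$ rises by at most $8Kv_{i-1}^2$, and the last maximum rises by at most $Kp_{jK}^2$. The total is at most $8K\rho$.
- *Dipoles.* Only node $q+1$ contributes, by at most $2(y_q-\frac1{8K})_+\,p_{q+1}$.

Since $2m+\alpha(2L+8)K\le4K$, inequality (15) becomes
$$4K\|x-x'\|^2+\frac8K\|y-y'\|^2\le2\alpha\Big(y_q-\frac1{8K}\Big)_+p_{q+1}.\tag{16}$$
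The right-hand side is at most $4Kp_{q+1}^2+\alpha^2y_q^2/(4K)$, so $y_{q+1}\le y_q/2$.

As $4L<K$, the interval $[q_0+1,q_0+4L]$ contains $2L-1$ consecutive integers not divisible by $K$. Along them the height falls from at most $K$ to at most $1/(8K)$. At that node, (16) forces $x=x'$ and $y=y'$. The claim about $\nabla f$ follows from Lemma 6. ∎

We can now prove the two theorems.

**Proof of Theorem 1.** For matrices $U,V$ with orthonormal columns, and $\sigma_0=1/(32m^2)$, define
$$\mathcal L_0(X,W)=f(U^\top X,V^\top W)-\frac{\sigma_0}2\|W\|^2.$$
By Lemma 6, $\mathcal L_0$ is $39$-smooth, $\frac1{2\kappa_0}$-PL in $X$, and $\sigma_0$-strongly concave in $W$.

It has the saddle point $(\sqrt KUx^\circ,V\bar y^*)$, where $\bar y^*$ maximizes $f(\sqrt Kx^\circ,\cdot)-\frac{\sigma_0}2\|\cdot\|^2$. Optimality gives $(16+\sigma_0)\bar y^*=16y/\sqrt K$ for some $y\in Y$. By (7), this saddle point has norm at most $D_0=(3m^3+19Km)^{1/2}$.

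*Choice of the rotations.* We use the resisting oracle of [3, 9]. Consider a method that makes fewer than $N/(4L)-1$ queries, and treat its output as one more query. Take ambient dimensions exceeding the numbers of columns by $N$, and fix the columns of depth $0$ in advance. When query $t$ arrives, choose the columns with depths in $(4L(t-1),4Lt]$ orthogonal to all earlier columns and to all queries so far. Choose any remaining columns in the same way at the end.

In the coordinates of $f$, query $t$ vanishes beyond depth $4L(t-1)$. By Lemma 7, its answer depends only on columns already chosen, so all answers agree with the final $\mathcal L_0$. At the output, Lemma 7 also shows that the inner saddle point $(x,y)$ of (4) has $y_N=0$.

*The output is not stationary.* Suppose both partial gradients of $\mathcal L_0$ at the output have norm at most
$$\epsilon_0=\min\Big\{\frac1{32\sqrt m},\ \frac14\sqrt{\frac m{\kappa_0}}\Big\}.$$
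Let $\zeta=\nabla_{\bar y}f$. Since $V^\top\nabla_W\mathcal L_0=(1+\sigma_0/16)\zeta-\sigma_0y/\sqrt K$, we have $\|\zeta\|\le\epsilon_0+\sigma_0\sqrt{2m^3}$. Optimality of $y$ in (4) makes $\zeta/\sqrt K$ a supergradient of $G(x,\cdot)$ on $Y$. Also $\|m\mathbf 1-y\|^2/K\le2m^3$. Lemmas 2(c) and 6 now give
$$\frac{3m}4\le G(x,m\mathbf 1)\le G(x,y)+\|\zeta\|\sqrt{2m^3}\le\frac m2+\kappa_0\epsilon_0^2+\epsilon_0\sqrt{2m^3}+2\sigma_0m^3\le\frac m2+\frac{3m}{16},$$
a contradiction.

*Scaling.* Put $r=D/D_0$ and $\mathcal L(X,W)=\frac{\ell r^2}{39}\mathcal L_0(X/r,W/r)$. This function is $\ell$-smooth and has a saddle point of norm at most $D$. It satisfies the remaining assumptions, and the output is not $\epsilon$-stationary, provided that
$$\kappa_x\ge78\kappa_0,\qquad\kappa_y\ge1248m^2,\qquad\ell D/\epsilon\ge39D_0/\epsilon_0.$$
We have $D_0/\epsilon_0=\mathcal O((m+\sqrt K)(m+\sqrt{\kappa_0}))=\mathcal O(m^2+\kappa_0)$. Since $\epsilon\le\mu D$, we also have $\ell D/\epsilon\ge\max\{\kappa_x,\kappa_y\}$. All three conditions therefore hold if $\kappa_x\ge C_2\kappa_0$ and $\kappa_y\ge C_2m^2$, for a large absolute constant $C_2$.

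Let $K$ be the largest power of two with $C_1C_2KL^{10}\le\kappa_x$. Let $m$ be the largest power of two not exceeding $\min\{K,\sqrt{\kappa_y/C_2}\}$. For $C$ large enough, $K\ge64$ and $m\ge1$. Moreover $K=\Omega(\kappa_x/\log^{10}\kappa_x)$, so $mK/(4L)-1$ is at least the claimed bound. ∎

**Proof of Theorem 2.** The function $\hat d(y)=\inf_x\Phi(x,y)-\frac\epsilon{8D}\|y\|^2$ is $\frac\ell{4\kappa_y}$-strongly concave. Its maximizer $\hat y$ satisfies $\|\hat y\|\le\|y^*\|\le D$. Let
$$\psi(w)=\max_y\Big\{\hat d(y)-\frac\ell2\|y-w\|^2\Big\},$$
with maximizer $P(w)$. Then $\psi$ is $\ell$-smooth, $\gamma\ell$-strongly concave and maximized at $\hat y$, and $\nabla\psi(w)=\ell(P(w)-w)$.

The outer loop is thus Nesterov's method on $\psi$ with inexact gradients. If the gradient errors have norm at most $\delta$, then [12, Proposition 4] gives
$$\sqrt{\psi(\hat y)-\psi(w_k)}\le(1-\sqrt\gamma)^{k/2}\sqrt{2(\psi(\hat y)-\psi(0))}+\frac{3\delta}{\gamma\sqrt\ell}.\tag{17}$$

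For the inner loop, $y_w(x)$ is $1$-Lipschitz in each of $x$ and $w$. Hence $\nabla\varphi_w(x)=\nabla_x\mathcal L(x,y_w(x))$ is $2\ell$-Lipschitz. The PL inequality at $y_w(x)$, followed by strong concavity, gives
$$\|\nabla\varphi_w(x)\|^2\ge2\mu\Big(\varphi_w(x)-\psi(w)+\frac\ell2\|y_w(x)-P(w)\|^2\Big).\tag{18}$$
Also $\varphi_w\ge\psi(w)$, so smoothness gives $\|\nabla\varphi_w\|^2\le4\ell(\varphi_w-\psi(w))$. A descent step with gradient error at most $\delta'$ satisfies
$$\varphi_w(x^+)-\psi(w)\le\Big(1-\frac1{2\kappa_x}\Big)(\varphi_w(x)-\psi(w))+\frac{\delta'^2}{4\ell}.$$
So the inner loop drives both $\|\nabla\varphi_w(x)\|$ and $\ell\|y_w(x)-P(w)\|$ down to $\mathcal O(\kappa_x\delta')$ at a linear rate. The problem defining $y_w(x)$ has constant condition number. Proximal gradient ascent reduces its error and its optimality residual geometrically, at an absolute rate.

Let $R=2\kappa_x\ell D/\epsilon$. Take $\delta$, $\delta'$ and the residual tolerance to be $\epsilon$ divided by suitable fixed powers of $R$. By (17), all centers $w$ have norm $\mathcal O(\sqrt{\kappa_y}D)$. Since $y_w(x^*)=y^*$ for $w=(1+\frac\epsilon{4\ell D})y^*$, and $\nabla_x\mathcal L(x^*,y^*)=0$, we get $\|\nabla\varphi_w(0)\|=\mathcal O(\ell\sqrt{\kappa_y}D)$ at every center. By (18) and the descent estimate, all initial gaps are at most $R^{\mathcal O(1)}\ell D^2$, and all iterates have norm at most $R^{\mathcal O(1)}D$. The three loops therefore need $\mathcal O(\sqrt{\kappa_y}\log R)$, $\mathcal O(\kappa_x\log R)$ and $\mathcal O(\log R)$ iterations.

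At termination, $w$ and $y$ are within $\epsilon/(8\ell)$ of $\hat y$, $\|\nabla_x\mathcal L(x,y)\|\le\epsilon$, and the last residual is at most $\epsilon/4$. Consequently
$$\operatorname{dist}(\nabla_y\mathcal L(x,y),\partial h(y))\le\frac\epsilon{4D}\|y\|+\ell\|y-w\|+\frac\epsilon4\le\epsilon.\qquad∎$$

## References

[1] H. Attouch and R. J.-B. Wets. A convergence theory for saddle functions. *Trans. Amer. Math. Soc.*, 1983.

[2] M. Boroun, Z. Alizadeh and A. Jalilzadeh. Accelerated primal-dual scheme for a class of stochastic nonconvex-concave saddle point problems. arXiv:2303.00211, 2023.

[3] Y. Carmon, J. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.

[4] L. Chen, B. Yao and L. Luo. Faster stochastic algorithms for minimax optimization under Polyak-Łojasiewicz conditions. arXiv:2307.15868.

[5] B. Grimmer, H. Lu, P. Worah and V. Mirrokni. The landscape of the proximal point method for nonconvex-nonconcave minimax optimization. arXiv:2006.08667.

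[6] H. Li, Y. Tian, J. Zhang and A. Jadbabaie. Complexity lower bounds for nonconvex-strongly-concave min-max optimization. *NeurIPS*, 2021.

[7] T. Lin, C. Jin and M. I. Jordan. Near-optimal algorithms for minimax optimization. *COLT*, 2020.

[8] H. Lin, J. Mairal and Z. Harchaoui. A universal catalyst for first-order optimization. *NeurIPS*, 2015.

[9] A. Nemirovsky and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[10] Y. Ouyang and Y. Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. *Math. Program.*, 2021.

[11] S. Pan and J. Li. Lower bounds for nonconvex-PŁ minimax optimization. arXiv:2608.26799, 2026.

[12] M. Schmidt, N. Le Roux and F. Bach. Convergence rates of inexact proximal-gradient methods for convex optimization. *NeurIPS*, 2011.

[13] A. Sinha, H. Namkoong and J. Duchi. Certifying some distributional robustness with principled adversarial training. *ICLR*, 2018.

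[14] J. Yang, N. Kiyavash and N. He. Global convergence and variance-reduced optimization for a class of nonconvex-nonconcave minimax problems. arXiv:2002.09621, 2020.

[15] J. Yang, A. Orvieto, A. Lucchi and N. He. Faster single-loop algorithms for minimax optimization without strong concavity. *AISTATS*, 2022.

[16] J. Yang, S. Zhang, N. Kiyavash and N. He. A catalyst framework for minimax optimization. *NeurIPS*, 2020.

[17] P. Yue, C. Fang and Z. Lin. On the lower bound of minimizing Polyak-Łojasiewicz functions. arXiv:2212.13551.

[18] J. Zhang, M. Hong and S. Zhang. On lower iteration complexity bounds for the convex concave saddle point problems. *Math. Program.*, 2022.
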